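\documentclass{elsarticle}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\B}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ell}{\mathcal{L}}
\newcommand{\Dbar}{\bar{\delta}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{A short convergence proof for the regularized forward-backward sweep with symplectic Runge-Kutta pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu \& Frank (\emph{J.~Comput.~Appl.~Math.}, 2021) showed that the regularized forward-backward sweep for optimal control still converges after discretization by a symplectic Runge-Kutta pair: for large regularization parameter the cost is nonincreasing and, if it is bounded below, the increments of the Hamiltonian tend to zero. We give a shorter proof, based on an exact formula for the Taylor remainder of the discrete Hamiltonian. The stage values are never differentiated, and only one adjoint solution appears. We assume that the data and their first derivatives are uniformly Lipschitz in the state. Implicit methods also need a step size restriction, which we state in corrected form.
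\end{abstract}

\end{frontmatter}

The forward-backward sweep solves an optimal control problem by repeatedly integrating the state equation, integrating the adjoint equation and maximizing the Hamiltonian. Li et al.~\cite{LCTE} made the iteration convergent in continuous time by adding a penalty to the maximization step. Li and Hao \cite{LiHao} obtained a related cost estimate for discrete time systems. Liu and Frank \cite{LF} proved convergence for discretizations by symplectic Runge-Kutta (RK) pairs, assuming global Lipschitz conditions, a large penalty parameter and, for implicit methods, a small step size. Convergence here means that the cost is nonincreasing and that, if the cost is bounded below, the increments of the Hamiltonian tend to zero. In this article we give a short, self-contained proof of their theorem.

The proof in \cite{LF} has three parts. First, a computation of Hager \cite{Hager} with the Jacobians of the stage values identifies the symplectic pair with the canonical equations of a discrete Hamiltonian $H^\tau$. Second, these Jacobians are shown to be bounded and Lipschitz continuous. Third, the states and adjoints of two controls are compared, using three Gr\"onwall estimates and four mean value expansions. It is known how to shorten the third part: the adjoint of one control is enough. This idea goes back to the increment formula of Rozonoer \cite{Roz}, and Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite[Lemma 2.3]{KSS} use it for the regularized iteration in continuous time stochastic control. We use it too. By itself it leaves the first two parts, which concern the RK method, untouched.

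Our contribution is to replace both of those parts by one identity, equation \eqref{identity} below: \emph{the Taylor remainder of $H^\tau$ is the RK quadrature of the Taylor remainders of $H$ at the stages}. The identity shows at once that $H^\tau$ is differentiable, that its gradient is given by the adjoint RK method, and that its remainder is quadratically small. The algebra behind it is that of the conservation of bilinear invariants by symplectic pairs, see Sanz-Serna \cite[Lemma 2.5]{SS}, applied to finite differences of solutions. We have not found it used for this purpose before.

We recall the control problem and the iteration in \S\ref{sec:background}, and prove the identity in \S\ref{sec:RK}. Section \ref{sec:conv} contains the convergence theorem and its proof. In Section \ref{sec:example} a scalar example illustrates the hypotheses. The Appendix compares our step size restriction with that of \cite{LF}.

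\section{Background\label{sec:background}}
Here we fix the problem, the assumptions and the iteration.

\subsection{The control problem and its Hamiltonian}
We seek a control $u(t)$ with values in a set $\U\subset\R^m$ that minimizes
\[
	J[u]=\Phi(x(T))+\int_0^T h(x,u)\,dt, \qquad\text{where}\quad \dot x=f(x,u),\quad x(0)=\xi\in\R^d.
\]
We assume that $\Phi$, $f$ and $h$ are differentiable in $x$, and that for some $K>0$ and all $x,y\in\R^d$, $u\in\U$,
\begin{equation}\label{Lip}
\begin{split}
	|\Phi(x)-\Phi(y)|+\|\Phi_x(x)-\Phi_x(y)\| &\le K\|x-y\|,\\
	\|f(x,u)-f(y,u)\|+\|f_x(x,u)-f_x(y,u)\| &\le K\|x-y\|,\\
	|h(x,u)-h(y,u)|+\|h_x(x,u)-h_x(y,u)\| &\le K\|x-y\|.
\end{split}
\end{equation}
Vectors carry the Euclidean norm and matrices the induced norm. These are the conditions of \cite{LF}, except that second derivatives need not exist. They imply that $\Phi_x$, $f_x$ and $h_x$ are bounded by $K$. No regularity in $u$ is required. We will use Taylor's inequality: if the gradient of $\phi$ has Lipschitz constant $\ell$, then
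\begin{equation}\label{Taylor}
	|\phi(y)-\phi(x)-\phi_x(x)\cdot(y-x)|\le \frac{\ell}{2}\|y-x\|^2.
\end{equation}

The Hamiltonian is $H(x,\lambda,u)=\lambda\cdot f(x,u)-h(x,u)$. Pontryagin's principle couples the state equation to the adjoint equation $\dot\lambda=-H_x$, $\lambda(T)=-\Phi_x(x(T))$, and asks that $u(t)$ maximize $H(x(t),\lambda(t),\cdot)$.

\subsection{The regularized sweep}
Given a control, the iteration of \cite{LCTE} computes $x$ forward in time and $\lambda$ backward in time. The next control is then chosen, at each $t$, to maximize
\[
	H(x,\lambda,v)-\frac{\rho}{2}\left(\|\dot x-f(x,v)\|^2+\|\dot\lambda+H_x(x,\lambda,v)\|^2\right)
\]
over $v\in\U$. The parameter $\rho>0$ penalizes controls for which the current $x$ and $\lambda$ are far from solving their equations.

\section{Symplectic Runge-Kutta pairs\label{sec:RK}}
Let $\tau=T/N$, and consider an $s$-stage RK method with coefficients $a_{ij}$ and weights $b_i\ge0$, $\sum_i b_i=1$. The control on one step is a tuple $u=(U_1,\dots,U_s)\in\U^s$. The step from $x=x_n$ is
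\begin{equation}\label{stage}
	X_i=x+\tau\sum_j a_{ij}f(X_j,U_j),\qquad x_{n+1}=x_n+\tau\sum_i b_i f(X_i,U_i).
\end{equation}
In a symplectic pair the adjoint equation is integrated by
\[
	\Lambda_i=\lambda_n-\tau\sum_j\tilde a_{ij}H_x(X_j,\Lambda_j,U_j),\qquad
	\lambda_{n+1}=\lambda_n-\tau\sum_j b_jH_x(X_j,\Lambda_j,U_j),
\]
where $b_i\tilde a_{ij}+b_ja_{ji}=b_ib_j$. Subtract the second equation from the first, multiply by $b_i$, and put $M_i=b_i\Lambda_i$ and $\lambda=\lambda_{n+1}$. The adjoint step becomes
\begin{equation}\label{adjstage}
	M_i=b_i\lambda+\tau\sum_j a_{ji}P_j,\qquad \lambda_n=\lambda_{n+1}+\tau\sum_j P_j,
\end{equation}
where
\[
	P_j=\nabla H_j(X_j),\qquad H_j(X)=M_j\cdot f(X,U_j)-b_jh(X,U_j).
\]
The two forms are equivalent when all weights are positive. We work with \eqref{adjstage}, which also makes sense when some weights vanish.

\subsection{The stage equations}
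Let $B$ be the $s\times s$ matrix with entries $\tau K|a_{ij}|$. We assume that
\begin{equation}\label{step}
	\text{the spectral radius of } B \text{ is less than } 1.
\end{equation}
This holds for every $\tau$ if the method is explicit, and for any method if $\tau K\max_i\sum_j|a_{ij}|<1$. It is exactly the property on which the estimates of \cite{LF} rest. The explicit bound on $\tau$ offered there to guarantee it is not sufficient, as we show in the Appendix.

By \eqref{step} the matrix $Q=(I-B)^{-1}=\sum_{k\ge0}B^k$ has nonnegative entries. Hence, with inequalities read componentwise,
\begin{equation}\label{compare}
	w\le c+Bw\ \Rightarrow\ w\le Qc,\qquad\qquad w\le c+B^Tw\ \Rightarrow\ w\le Q^Tc.
\end{equation}
Let $\one=(1,\dots,1)^T$, $\kappa=\max_i(Q\one)_i$ and $L=\kappa K$.

The equations for the $X_i$ and for the $M_i$ can be solved by fixed point iteration, because the norms of the successive corrections are dominated by the summable sequences $B^kc$ and $(B^T)^kc$, for some vector $c$. The solutions are unique, by \eqref{compare} with $c=0$.

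Fix $u$, and let $X_i$ and $Y_i$ be the stages starting from $x$ and $y$. The vector with entries $\|Y_i-X_i\|$ satisfies the first inequality in \eqref{compare} with $c=\|y-x\|\one$, so
\begin{equation}\label{Xbound}
	\|Y_i-X_i\|\le\kappa\|y-x\|.
\end{equation}
Next put $w_i=\|M_i\|+b_i$. By \eqref{Lip}, $Kw_i$ is both a bound and a Lipschitz constant for $\nabla H_i$. Thus \eqref{adjstage} gives $w\le(1+\|\lambda\|)b+B^Tw$, and
\begin{equation}\label{wbound}
	\sum_i w_i\le(1+\|\lambda\|)\,b^TQ\one\le\kappa(1+\|\lambda\|).
\end{equation}

\subsection{The reduced Hamiltonian and its Taylor remainder}
As in \cite{Hager,LF}, regard the stages as functions of $x$ and $u$, and define
\[
	f^\tau(x,u)=\sum_i b_if(X_i,U_i),\qquad h^\tau(x,u)=\sum_i b_ih(X_i,U_i),\qquad H^\tau=\lambda\cdot f^\tau-h^\tau.
\]
Fix $\lambda$ and $u$, and let $M_i$, $P_i$ and $H_i$ be computed from $x$. We claim that for every $y\in\R^d$,
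\begin{multline}\label{identity}
	H^\tau(y,\lambda,u)-H^\tau(x,\lambda,u)-\sum_i P_i\cdot(y-x)\\
	=\sum_i\Big[H_i(Y_i)-H_i(X_i)-\nabla H_i(X_i)\cdot(Y_i-X_i)\Big].
\end{multline}
To prove this, write $\Delta f_i=f(Y_i,U_i)-f(X_i,U_i)$. The terms containing $h$ cancel on the left side below, and \eqref{adjstage} and \eqref{stage} give
\begin{align*}
	\sum_i\big[H_i(Y_i)-H_i(X_i)\big]-\big[H^\tau(y,\lambda,u)-H^\tau(x,\lambda,u)\big]
	&=\sum_i(M_i-b_i\lambda)\cdot\Delta f_i\\
	&=\sum_j P_j\cdot\tau\sum_i a_{ji}\Delta f_i\\
	&=\sum_j P_j\cdot\big[(Y_j-X_j)-(y-x)\big].
\end{align*}
Rearranging yields \eqref{identity}.

By \eqref{Taylor} and \eqref{Xbound}, the right side of \eqref{identity} is at most $\frac12K\kappa^2\|y-x\|^2\sum_iw_i$ in absolute value. Therefore $H^\tau$ is differentiable in $x$, with $H^\tau_x=\sum_iP_i$. Using \eqref{Xbound} and \eqref{wbound} we obtain the three bounds that we need:
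\begin{gather}
	\|f^\tau(y,u)-f^\tau(x,u)\|\le L\|y-x\|,\qquad \|H^\tau_x(x,\lambda,u)\|\le L(1+\|\lambda\|),\label{first}\\
	\big|H^\tau(y,\lambda,u)-H^\tau(x,\lambda,u)-H_x^\tau(x,\lambda,u)\cdot(y-x)\big|\le\tfrac12L\kappa^2(1+\|\lambda\|)\|y-x\|^2.\label{second}
\end{gather}
We have also recovered Hager's result that the pair \eqref{stage}--\eqref{adjstage}, with its boundary conditions, can be written as
\begin{align}
	x_{n+1}&=x_n+\tau f^\tau(x_n,u_n), & x_0&=\xi,\label{forward}\\
	\lambda_n&=\lambda_{n+1}+\tau H^\tau_x(x_n,\lambda_{n+1},u_n), & \lambda_N&=-\Phi_x(x_N).\label{backward}
\end{align}

{\bf Remark.} {\it Symplecticity is what makes the transposed coefficients $a_{ji}$ appear in \eqref{adjstage}. They allow the exchange of summations in the proof of \eqref{identity}, and this is the only place where the property is needed.}

\section{Convergence analysis\label{sec:conv}}
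The cost of a discrete control $\B u=(u_0,\dots,u_{N-1})$, $u_n\in\U^s$, is
\[
	J^\tau[\B u]=\Phi(x_N)+\tau\sum_{n=0}^{N-1}h^\tau(x_n,u_n).
\]
One iteration of the discrete regularized sweep solves \eqref{forward} and \eqref{backward} with the current control $\B u$. It then replaces each $u_n$ by a maximizer over $v\in\U^s$ of
\begin{multline}\label{Htilde}
	\tilde H^\tau_n(v)=H^\tau(x_n,\lambda_{n+1},v)\\
	-\frac\rho2\left(\Big\|\frac{x_{n+1}-x_n}{\tau}-f^\tau(x_n,v)\Big\|^2+\Big\|\frac{\lambda_{n+1}-\lambda_n}{\tau}+H^\tau_x(x_n,\lambda_{n+1},v)\Big\|^2\right).
\end{multline}
This is the iteration of \cite[\S3]{LF}, in which the penalty acts only on the control update. We will not need exact maximizers, but only that the new value $v_n$ satisfies
\begin{equation}\label{ascent}
	\tilde H^\tau_n(v_n)\ge\tilde H^\tau_n(u_n),\qquad n=0,\dots,N-1.
\end{equation}

\subsubsection*{Notation and identities}
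Let $\B u$ and $\B v$ be any two controls. We write $x_n$ and $\lambda_n$ for the state and adjoint of $\B u$, and $y_n$ for the state of $\B v$. The symbol $\Dbar$ denotes the effect of changing only the control, for example
\[
	\Dbar H^\tau|_n=H^\tau(x_n,\lambda_{n+1},v_n)-H^\tau(x_n,\lambda_{n+1},u_n).
\]
Sums over $n$ run from $0$ to $N-1$. Define
\[
	\mu=\tau\sum_n\Dbar H^\tau|_n,\qquad R=\tau\sum_n\left(\|\Dbar f^\tau|_n\|^2+\|\Dbar H^\tau_x|_n\|^2\right).
\]
By \eqref{forward} and \eqref{backward}, the two vectors penalized in $\tilde H^\tau_n(v_n)$ are $-\Dbar f^\tau|_n$ and $\Dbar H^\tau_x|_n$. Hence
\begin{equation}\label{gain}
	\tau\sum_n\big[\tilde H^\tau_n(v_n)-\tilde H^\tau_n(u_n)\big]=\mu-\frac\rho2R.
\end{equation}

Consider the discrete Lagrangian with the old multipliers and the new control, as a function of a path $\B z=(z_0,\dots,z_N)$ with $z_0=\xi$:
\[
	\Ell[\B z]=\Phi(z_N)+\sum_n\Big[\lambda_{n+1}\cdot(z_{n+1}-z_n)-\tau H^\tau(z_n,\lambda_{n+1},v_n)\Big].
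\]
The state equations for $\B y$ and $\B x$ give
\begin{equation}\label{values}
	\Ell[\B y]=J^\tau[\B v],\qquad \Ell[\B x]=J^\tau[\B u]-\mu,
\end{equation}
and the adjoint equation \eqref{backward} gives
\begin{equation}\label{gradient}
	\frac{\partial\Ell}{\partial z_n}[\B x]=-\tau\Dbar H^\tau_x|_n\quad(0<n<N),\qquad \frac{\partial\Ell}{\partial z_N}[\B x]=0.
\end{equation}

\subsubsection*{Estimates}
From \eqref{first}--\eqref{backward} we have
\begin{align*}
	1+\|\lambda_n\|&\le(1+\tau L)(1+\|\lambda_{n+1}\|),\\
	\|y_{n+1}-x_{n+1}\|&\le(1+\tau L)\|y_n-x_n\|+\tau\|\Dbar f^\tau|_n\|,
\end{align*}
with $\|\lambda_N\|\le K$ and $y_0=x_0$. Since $(1+\tau L)^N\le e^{LT}$, it follows that
\begin{equation}\label{growth}
	1+\|\lambda_n\|\le(1+K)e^{LT},\qquad
	E:=\max_{0\le n\le N}\|y_n-x_n\|\le e^{LT}\tau\sum_n\|\Dbar f^\tau|_n\|\le e^{LT}\sqrt{TR}.
\end{equation}
The last step is the Cauchy-Schwarz inequality, which likewise gives $\tau\sum_n\|\Dbar H^\tau_x|_n\|\le\sqrt{TR}$.

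\subsubsection*{Convergence of the iteration}
We can now state and prove the result of Liu and Frank, with the explicit constants
\[
	K_1=\tfrac12\left(K+TL\kappa^2(1+K)e^{LT}\right),\qquad C=Te^{LT}\left(1+K_1e^{LT}\right).
\]

{\bf Theorem.} {\it Assume \eqref{Lip}, $b_i\ge0$, $\sum_ib_i=1$ and \eqref{step}. Then any two discrete controls satisfy
\begin{equation}\label{main}
	J^\tau[\B v]\le J^\tau[\B u]-\tau\sum_n\Dbar H^\tau|_n+C\tau\sum_n\left(\|\Dbar f^\tau|_n\|^2+\|\Dbar H^\tau_x|_n\|^2\right).
\end{equation}
Let $\rho>2C$, and let $\B u^{(0)},\B u^{(1)},\dots$ be generated by the regularized sweep, or by any updates satisfying \eqref{ascent}. Denote by $\mu_k$ and $R_k$ the values of $\mu$ and $R$ for $\B u=\B u^{(k)}$, $\B v=\B u^{(k+1)}$. Then $\mu_k\ge\frac\rho2R_k\ge0$ and
\begin{equation}\label{monotone}
	J^\tau[\B u^{(k+1)}]\le J^\tau[\B u^{(k)}]-\Big(1-\frac{2C}{\rho}\Big)\mu_k.
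\end{equation}
If in addition $J^\tau$ is bounded below, then
\begin{equation}\label{summable}
	\sum_{k=0}^\infty\mu_k\le\frac{J^\tau[\B u^{(0)}]-\inf J^\tau}{1-2C/\rho},
\end{equation}
and in particular $\mu_k\to0$ and $R_k\to0$.}

{\bf Proof.} Expand $\Ell[\B y]$ about $\B x$. By \eqref{gradient}, the linear term is at most $\sqrt{TR}\,E$. The remainder comes only from $\Phi$ and $H^\tau$. By \eqref{Taylor}, \eqref{second} and the bound on $\lambda_n$, it is at most $K_1E^2$. Thus \eqref{values} and \eqref{growth} give
\[
	J^\tau[\B v]\le J^\tau[\B u]-\mu+\sqrt{TR}\,E+K_1E^2\le J^\tau[\B u]-\mu+CR,
\]
which is \eqref{main}. By \eqref{ascent} and \eqref{gain} we have $\mu_k\ge\frac\rho2R_k$. Inserting this in \eqref{main} gives \eqref{monotone}, and summing over $k$ gives \eqref{summable}. \hfill$\Box$

With exact maximization, \eqref{gain} shows that the defect of $\B u^{(k)}$ in the regularized maximum condition satisfies
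\[
	0\le\tau\sum_n\Big[\max_{v\in\U^s}\tilde H^\tau_n(v)-\tilde H^\tau_n(u_n^{(k)})\Big]\le\mu_k,
\]
so it tends to zero with $\mu_k$. This is the sense in which the iteration converges in \cite{LCTE,LF}. Convergence of the controls themselves is not asserted there or here.

The constant $C$ depends only on $K$, $T$ and $\kappa$, and $\kappa$ is nondecreasing in $\tau$. A value $\rho>2C$ chosen for one grid therefore serves for all finer grids.

{\bf Remark.} {\it For $\rho\ge2C$, inequality \eqref{main} says that $J^\tau[\B u]-\mu+\frac\rho2R$, as a function of $\B v$, lies above $J^\tau[\B v]$ and touches it at $\B v=\B u$. By \eqref{gain}, the sweep minimizes this upper bound. The bound is the Lagrangian plus the squared residuals of the state and adjoint equations, a construction of the kind introduced in nonlinear programming by Di Pillo and Grippo \cite{DG}.}

\section{A scalar illustration\label{sec:example}}
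The role of the last two hypotheses of the theorem can be seen in an example that is solvable by hand. Take $d=1$, $\U=\R$, $f(x,u)=u$ and $h=0$, with the symplectic Euler method $s=1$, $b_1=1$, $a_{11}=0$. Then $H^\tau=\lambda u$ and $\lambda_n=-\Phi_x(x_N)$ for all $n$. The maximizer of \eqref{Htilde} is $v_n=u_n-\Phi_x(x_N)/\rho$, so one iteration acts on the final state by
\[
	x_N\mapsto x_N-\frac T\rho\,\Phi_x(x_N),\qquad\text{with}\quad \mu=\frac T\rho\,\Phi_x(x_N)^2.
\]
This is gradient descent on $\Phi$ with step length $T/\rho$.

For $\Phi(x)=\sqrt{1+x^2}$ and $\rho<T/2$, the two points with $\sqrt{1+x^2}=T/(2\rho)$ form a cycle on which $\mu_k$ is a positive constant. A lower bound on $\rho$ is therefore needed. For $\rho>T/2$ the contraction factor at the minimizer is $|1-T/\rho|$, which tends to $1$ as $\rho$ grows. This agrees with the experiments of \cite{LF}, where small $\rho$ caused oscillation and large $\rho$ slowed the iteration.

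For $\Phi(x)=x$ we have $\mu_k=T/\rho$ for all $k$, whatever the value of $\rho$. So the assumption that the cost is bounded below, explicit in \cite{LCTE} and tacit in \cite{LF}, cannot be dropped.

\section{Summary}
We have reproved the convergence theorem of Liu and Frank under the Lipschitz conditions \eqref{Lip} and the step size condition \eqref{step}. The RK method enters through the stage bounds \eqref{Xbound}--\eqref{wbound} and the identity \eqref{identity}, which supplies both the gradient of the discrete Hamiltonian and a bound on its Taylor remainder. Two scalar recursions and one expansion of the Lagrangian then give the cost estimate. For $\rho>2C$ the cost is nonincreasing, and if it is bounded below the Hamiltonian increments are summable. The proof needs neither second derivatives nor exact maximization, and its constant is explicit and uniform under grid refinement.

\section*{Appendix}
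This appendix concerns the form of the step size restriction and is not used in the proof above.

The estimates in the appendix of \cite{LF} require $I-B$ to have an inverse $Q$ with nonnegative entries. That requirement is equivalent to \eqref{step}. One direction was noted in \S\ref{sec:RK}. For the other, $\sum_{k<p}B^k=Q-B^pQ\le Q$ for every $p$, so $\sum_kB^k$ converges and the spectral radius of $B$ is less than $1$. Our theorem thus covers every method and step size to which those estimates apply.

For implicit methods, \cite{LF} gives $\tau\le(K\max_{ij}|a_{ij}|)^{-1}$ as a sufficient condition for the nonnegative inverse. With strict inequality this is correct for diagonally implicit methods, but in general it does not even ensure that the discrete problem is defined. Take $d=1$, $\U=\R$, $f(x,u)=x+u$ and $\Phi=h=0$, so that $K=1$. Let $s=2$, $b_i=1/2$, all $a_{ij}=1/4$, and $\tau=2$, which is half the stated bound. Adding the two stage equations in \eqref{stage} gives
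\[
	X_1+X_2=2x+(X_1+X_2)+(U_1+U_2),
\]
which has no solution unless $2x+U_1+U_2=0$. Here $B$ has spectral radius exactly $1$, so the strict inequality in \eqref{step} cannot be relaxed in general.

\end{document}
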